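# Random-Walk Multilevel Cycles for l_1 Penalized Least-Squares Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse representations of signals are commonly computed by minimizing an l_1 penalized least-squares functional, and multilevel solvers do so by relaxing on nested sub-dictionaries. With coordinate descent as the relaxation, such a solver stays for long periods inside one subset of the atoms. We ask how much this confinement slows convergence, and answer the question for cycles that follow a random walk on a fixed binary hierarchy. For every dictionary with m unit-norm atoms, the expected error is bounded in terms of an explicit multilevel norm. The bound extends to all reversible walks. For iterates that are close to a nondegenerate minimizer and share its support, the norm determines the worst-case rate within a factor of four. If the atoms are placed in the hierarchy at random, the standard bounds for plain and accelerated randomized coordinate descent hold with O(log m) cycles per epoch. For Toeplitz Gram matrices, this is achieved at an expected cost of O(m log² m) per cycle. For butterfly and Kronecker dictionaries, the natural hierarchy reaches the value of the functional at the true coefficients at the same rate, in expectation, provided that these coefficients have zero mean and are uncorrelated with each other and with the noise.**

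## I. Introduction

Many tasks in signal processing call for approximating a signal $\mathbf y\in\mathbb R^n$ by a few columns of a matrix $A\in\mathbb R^{n\times m}$. The matrix is called the *dictionary*, and its columns $\mathbf a_i$ are called *atoms*. A standard formulation [1] is

$$\min_{\mathbf x\in\mathbb R^m}F(\mathbf x)=f(\mathbf x)+\psi(\mathbf x),\qquad f(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|^2,\quad \psi(\mathbf x)=\mu\|\mathbf x\|_1, \tag{1}$$

with $\mu>0$. Throughout, $\|\cdot\|$ is the Euclidean norm, the atoms have unit norm, $G=A^TA$ is the Gram matrix, and $\mathbf x^*$ is a minimizer. Common solvers include iterated shrinkage [2], [3] and coordinate descent (CD) [4]–[7].

Treister and Yavneh [8] accelerate such solvers by restricting (1) to nested sub-dictionaries, each half the size of the previous one. Convergence is proved in a more general setting in [9]. The best relaxation in the experiments of [8] is CD. Both CD and the sub-dictionaries require access to individual atoms, and dictionaries given by fast transforms are left there for future research.

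With CD as its relaxation, a multilevel cycle is simply CD in a special order: it enters a sub-dictionary, performs many updates there, and only then leaves. This raises a question. *How much convergence is lost by confining CD to sub-dictionaries, at all scales simultaneously?* The question matters most for fast transforms, where confinement is what allows the updates to be processed in bulk.

This paper answers the question for a cycle that walks at random on a fixed hierarchy. We do not analyze the adaptive choice of sub-dictionaries made in [8]. The loss is governed by the number of levels and by the *multilevel norm* of the error, whose square is

$$\sum_{\mathcal C}\|A\mathbf e_{\mathcal C}\|^2 .$$

Here $\mathcal C$ runs over all the sub-dictionaries, and $\mathbf e_{\mathcal C}$ is the error with its entries outside $\mathcal C$ set to zero.

Proposition 1, the main result, bounds the progress of a cycle in this norm for every dictionary and signal. It also covers CD along any reversible random walk, and it involves no mixing time. Proposition 2 shows that the inequality becomes an identity on the support of a nondegenerate minimizer, close to that minimizer. Proposition 3 gives an accelerated version.

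For an unfavorable error, the loss can be of order $m$. It is only logarithmic if the atoms are placed at random (Proposition 4). It is also logarithmic for every placement if the signal has zero-mean coefficients, uncorrelated with each other and with the noise, and the target is the value of $F$ at these coefficients (Proposition 5). Section IV applies these results to fast dictionaries.

## II. Shrinkage, coordinate descent and accelerations

Let $\mathcal S_q(t)=\operatorname{sign}(t)\max(0,|t|-q)$ and $\mathbf g=\nabla f(\mathbf x)$. Iterated shrinkage updates all the entries at once,

$$\mathbf x\leftarrow\mathcal S_{\mu/c}(\mathbf x-\mathbf g/c),\qquad c\ge\rho(G), \tag{2}$$

where the spectral radius $\rho(G)$ may be as large as $m$. Starting from zero, $k$ accelerated iterations reduce $F(\mathbf x)-F(\mathbf x^*)$ to $O(\rho(G)\|\mathbf x^*\|^2/k^2)$ [3]. Acceleration in the l_1 geometry gives $O(\|\mathbf x^*\|_1^2\log m/k^2)$ [10].

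CD instead minimizes $F$ exactly over a single entry,

$$x_i\leftarrow\mathcal S_\mu(x_i-g_i). \tag{3}$$

Suppose that the indices are drawn independently and uniformly, and call $m$ steps an *epoch*. After $k$ epochs, the expected value of $F(\mathbf x)-F(\mathbf x^*)$ is at most

$$\frac{\Gamma_0}{2k}\quad\text{or}\quad\frac{2\Gamma_0}{k^2},\qquad \Gamma_0=2\big(F(\mathbf x^0)-F(\mathbf x^*)\big)+\|\mathbf x^0-\mathbf x^*\|^2, \tag{4}$$

for the plain method [6] and the accelerated method [7, Theorem 3], respectively. The factor $\rho(G)$ is absent. However, independent sampling is poorly suited to fast transforms. For a Toeplitz $G$, for example, batching the updates gives an epoch of $O(m^{3/2}\sqrt{\log m})$ operations, against $O(m\log m)$ for (2).

The closest algorithms to ours are those of Goldstein [11] and Goldstein and Jacobson [12]. They compute a cyclic CD sweep for weighted Fourier and Hadamard dictionaries in $O(m\log m)$ operations by a multilevel splitting. A fixed cyclic order, however, can be slower than independent sampling by a factor of order $m^2$, even for a circulant Gram matrix [13].

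CD along a Markov chain is analyzed in [14] for smooth objectives, with bounds that depend on the mixing time. The walk used below needs a number of steps of order $m$ to mix. Hitting times replace mixing times in the variance-reduced method of [15], at the price of step sizes inversely proportional to them. Our analysis retains the full step (3).

## III. A random-walk multilevel approach

### A. Definition of the low-level problems

Let $M=2^L\ge m$, with $L\ge1$. The dyadic intervals of $\{0,\dots,M-1\}$ are the nodes of a binary tree. A *placement* $\pi$ assigns the atoms to distinct leaves, possibly leaving some leaves empty. Each node $\mathcal C$ then defines a sub-dictionary $A_{\mathcal C}$, with Gram matrix $G_{\mathcal C}$. We write $|\mathcal C|$ for the number of its leaves.

The low-level problem at $\mathcal C$ is to minimize $F$ over the entries in $\mathcal C$, with the other entries frozen. It has the form (1), with dictionary $A_{\mathcal C}$ and signal $\mathbf y-A(\mathbf x-\mathbf x_{\mathcal C})$. When $\mathcal C$ contains the support of $\mathbf x$, this is the low-level problem of [8].

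### B. Definition of the cycle

One cycle is a call to Algorithm 1 at the root. An internal node makes two recursive calls on average, so this is a W-cycle with a random cycle index. Geometrically distributed loop lengths are also used to simplify the analysis of stochastic gradient methods [16].

> **Algorithm:** $\mathbf x\leftarrow$ **Cycle**$(\mathcal C,\mathbf x)$
>
> 1) **If** $\mathcal C$ is a leaf, apply (3) to its atom, if it has one, and return.
> 2) Draw uniformly one of three options: the left child, the right child, or "stop".
> 3) **If** "stop" was drawn, return.
> 4) $\mathbf x\leftarrow$ **Cycle**(the chosen child, $\mathbf x$). Go to Step 2.
>
> Algorithm 1: Random-walk cycle for l_1 penalized LS minimization.

The analysis is no harder in a more general setting. Consider a finite connected graph on $V\cup\{o\}$, with weights $c_{vw}=c_{wv}\ge0$, normalized so that $c_{oo}=0$ and $\sum_v c_{ov}=1$. Let $d_v=\sum_w c_{vw}$. The walk moves from $v$ to $w$ with probability $c_{vw}/d_v$. The atoms are placed at distinct *sites*, which form a designated subset of $V$. A cycle is an excursion from $o$ back to $o$, during which (3) is applied at every visit to an atom.

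Let $Z$ be the inverse of the $V\times V$ matrix $\operatorname{diag}(d_v)-(c_{vw})$. It is symmetric and positive definite. Moreover, $Z_{vw}d_w$ is the expected number of visits to $w$ before reaching $o$, starting at $v$ (see [17] for this background). In particular, $Z_{vw}\ge0$. With the convention $Z_{oj}=0$, we have for $v,j\in V$

$$\sum_w\frac{c_{vw}}{d_v}Z_{wj}=Z_{vj}-\frac{[v=j]}{d_v},\qquad \sum_v c_{ov}Z_{vj}=1. \tag{5}$$

The first equation restates the definition of $Z$. The second holds because the row sums of $Z^{-1}$ are $c_{vo}$. It implies that a cycle visits $v$ exactly $d_v$ times on average.

Identifying each atom with its site, we define

$$\tau=\max_{\text{sites }v}Z_{vv},\qquad \|\mathbf e\|_Z^2=\sum_{i,j}Z_{ij}G_{ij}e_ie_j. \tag{6}$$

This is a norm by the Schur product theorem. Also $\tau\ge1$, since for $\mathbf b=(c_{ov})_v$ the Cauchy–Schwarz inequality gives $1=(Z\mathbf b)_v^2\le Z_{vv}\,\mathbf b^TZ\mathbf b=Z_{vv}$.

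Algorithm 1 corresponds to the tree with unit weights, with $o$ attached to the root and the leaves as sites. There, $Z_{vj}$ is the number of nodes containing both $v$ and $j$. Indeed, this function of $v$ increases by one along each edge of the path from $o$ to $j$, and does not change along any other edge, so it satisfies the first equation in (5). Hence, for Algorithm 1,

$$\tau=L+1,\qquad \|\mathbf e\|_Z^2=\sum_{\mathcal C}\|A\mathbf e_{\mathcal C}\|^2. \tag{7}$$

### C. Theoretical properties of the cycle

Fix any vector $\mathbf u$, and write $\mathbf e=\mathbf x-\mathbf u$. Define

$$D_i(\mathbf x)=g_ie_i+\mu|x_i|-\mu|u_i|,\qquad Q(\mathbf x)=\tfrac12\|\mathbf x-\mathbf u\|_Z^2 .$$

Since $f$ is quadratic,

$$D(\mathbf x):=\sum_iD_i(\mathbf x)=F(\mathbf x)-F(\mathbf u)+\tfrac12\|A\mathbf e\|^2. \tag{8}$$

*Proposition 1: (Cycle Inequality.)* For every graph as above, every placement, and all $\mathbf x,\mathbf u\in\mathbb R^m$, the result $\mathbf x^+$ of one cycle started at $\mathbf x$ satisfies

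$$\mathbb E\big[\tau F(\mathbf x^+)+Q(\mathbf x^+)\big]\le\tau F(\mathbf x)+Q(\mathbf x)-D(\mathbf x). \tag{9}$$

*Proof:* Let $\varphi(v,\mathbf x)=\sum_jZ_{vj}D_j(\mathbf x)$, where $j$ runs over the atoms. We follow the quantity

$$X=\tau F(\mathbf x)+Q(\mathbf x)-\varphi(v,\mathbf x),$$

where $v$ is the current vertex and $\mathbf x$ is the current vector. It changes in two ways: by a relaxation and by a move of the walk.

Consider first a relaxation of atom $i$, which adds $t$ to $x_i$. Let $\Delta$ denote the resulting changes. The gradient changes by $t$ times the $i$-th column of $G$, and $\Delta F=g_it+\frac12t^2+\Delta\psi$. Therefore $\Delta D_j=tG_{ij}e_j$ for $j\ne i$, and

$$\Delta D_i=(g_i+t)(e_i+t)-g_ie_i+\Delta\psi=\Delta F+te_i+\tfrac12t^2.$$

Because $Z$ is symmetric,

$$\Delta Q=t\sum_jZ_{ij}G_{ij}e_j+\tfrac12Z_{ii}t^2.$$

Comparing these expressions gives $\Delta\varphi=Z_{ii}\Delta F+\Delta Q$. Since (3) does not increase $F$,

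$$\Delta X=(\tau-Z_{ii})\Delta F\le0. \tag{10}$$

Next, consider a move from $v\in V$. If $v$ holds no atom, then (5) shows that the expected change in $X$ is zero. If $v$ holds atom $i$, the expected change is $D_i(\mathbf x)/d_v$. This atom has just been relaxed, so $-g_i$ is a sub-gradient of $\mu|\cdot|$ at $x_i$. Thus $\mu|u_i|\ge\mu|x_i|+g_ie_i$, that is,

$$D_i(\mathbf x)\le0. \tag{11}$$

It follows that $X$ is a supermartingale from the arrival at the first vertex until the return to $o$. It is bounded, because the iterates remain in a compact level set of $F$, and the return occurs with probability one. By (5), the expected initial value of $\varphi$ is $D(\mathbf x)$. Its final value is zero. Optional stopping gives (9). ∎

Correcting a potential by the solution of a Poisson equation, as $\varphi$ does here, is a standard device in stochastic approximation [18]. Usually the correction drifts as the iterate moves, and the drift is controlled by taking small steps. Here reversibility makes the drift an exact combination of the increments of $F$ and $Q$.

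*Corollary 1: (Convergence.)* After $k$ cycles,

$$\mathbb EF(\mathbf x^k)-F(\mathbf u)\le\frac{\tau\big(F(\mathbf x^0)-F(\mathbf u)\big)+Q(\mathbf x^0)}{k+\tau}. \tag{12}$$

*Proof:* By (8) and monotonicity, $D(\mathbf x^j)\ge F(\mathbf x^k)-F(\mathbf u)$ for $j<k$. Sum (9) over the cycles and discard $\mathbb EQ(\mathbf x^k)\ge0$. ∎

For a star with center $o$ and weights $1/m$, a cycle is one independently sampled step, and $Z=mI$. Then (12) is the bound of [6].

*Remark 1:* Suppose that all $d_v=1$, so that the transition matrix $P=(c_{vw})$ on $V\cup\{o\}$ is symmetric, and let $\gamma=1-\lambda_2(P)$. For $\mathbf b\in\mathbb R^V$, extend $\mathbf h=Z\mathbf b$ by $h_o=0$. Then $(I-P)\mathbf h=(\mathbf b,-\mathbf 1^T\mathbf b)$, whence $\mathbf b^TZ\mathbf b\le(\|\mathbf b\|^2+(\mathbf 1^T\mathbf b)^2)/\gamma$. By the Schur product theorem,

$$\tau\le2/\gamma,\qquad\|\mathbf e\|_Z^2\le(\|\mathbf e\|^2+\|A\mathbf e\|^2)/\gamma$$

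for every placement. Thus (12) also gives a bound that is linear in the inverse spectral gap.

The next proposition shows that the multilevel norm describes the actual behavior of the cycle. It plays a role similar to that of the identity of Xu and Zikatanov [19] for deterministic linear subspace corrections.

*Proposition 2: (Exact Local Rate.)* Let $S=\operatorname{supp}(\mathbf x^*)\neq\emptyset$. Assume that the atoms in $S$ are linearly independent, and that $|\mathbf a_i^T(A\mathbf x^*-\mathbf y)|<\mu$ for $i\notin S$. Let $\mathbf e^k=\mathbf x^k-\mathbf x^*$ be the errors of Algorithm 1. There is an $\eta>0$ such that, whenever $\operatorname{supp}(\mathbf e^0)\subseteq S$ and $\|A\mathbf e^0\|\le\eta$,

$$\sum_{k\ge0}\mathbb E\|A\mathbf e^k\|^2=\frac\tau2\|A\mathbf e^0\|^2+\frac12\sum_{\mathcal C}\|A\mathbf e^0_{\mathcal C}\|^2. \tag{13}$$

Let $k_{1/2}$ be the least number of cycles that halves $\|A\mathbf e\|^2$ in expectation from every such start. Then

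$$\frac{\tau+\Lambda}4\le k_{1/2}\le\tau+\Lambda,\qquad \Lambda=\max_{\mathbf e\ne0,\ \operatorname{supp}(\mathbf e)\subseteq S}\frac{\|\mathbf e\|_Z^2}{\|A\mathbf e\|^2}. \tag{14}$$

*Proof:* Choose $\eta$ so small that every $\mathbf x=\mathbf x^*+\mathbf e$ in the stated set has the signs of $\mathbf x^*$ and satisfies $|g_i|<\mu$ outside $S$. On this set, $F(\mathbf x)-F(\mathbf x^*)=\frac12\|A\mathbf e\|^2$.

For $i\notin S$, step (3) does nothing. For $i\in S$, the update $e_i\leftarrow e_i-\mathbf a_i^TA\mathbf e$ does not increase $\|A\mathbf e\|$, so it stays in the set. It also makes $g_i+\mu\operatorname{sign}(x_i)$ vanish, so it coincides with (3).

With $\mathbf u=\mathbf x^*$, equality therefore holds in (11). It holds in (10) as well, since $Z_{ii}=\tau$ at all leaves. Hence (9) is an equality, with $D(\mathbf x)=\|A\mathbf e\|^2$. Summing it shows that the series in (13) converges, and so $\mathbb E\|A\mathbf e^k\|^2\to0$. As $\|\mathbf e^k\|_Z^2\le\Lambda\|A\mathbf e^k\|^2$, the remainder vanishes and (13) follows.

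The terms of (13) are non-increasing, so

$$(k+1)\,\mathbb E\|A\mathbf e^k\|^2\le\tfrac12(\tau+\Lambda)\|A\mathbf e^0\|^2.$$

This gives the upper bound in (14). Conversely, repeated halving bounds the series by $2k_{1/2}\|A\mathbf e^0\|^2$. Choosing an $\mathbf e^0$ that attains $\Lambda$ gives the lower bound. ∎

### D. Acceleration

Inequality (9) has the same form as the inequality for one randomized step on a problem with $\tau$ coordinates. We can therefore use the acceleration scheme of Fercoq and Richtárik [7], with a whole cycle in place of a coordinate step. The proof below follows theirs.

> **Algorithm:** Set $\mathbf z^0=\mathbf x^0$ and $\theta_0=1/\tau$. For $k=0,1,\dots$:
>
> 1) Set $\lambda_k=\tau\theta_k$ and $\bar{\mathbf x}=(1-\theta_k)\mathbf x^k+\theta_k\mathbf z^k$.
> 2) Obtain $\mathbf z^{k+1}$ from $\mathbf z^k$ by one cycle for (1), with signal $A\mathbf z^k+(\mathbf y-A\bar{\mathbf x})/\lambda_k$ and parameter $\mu/\lambda_k$.
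> 3) Set $\mathbf x^{k+1}=\bar{\mathbf x}+\lambda_k(\mathbf z^{k+1}-\mathbf z^k)$.
> 4) Let $\theta_{k+1}>0$ solve $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$.
>
> Algorithm 2: Accelerated cycles.

Step 4 gives $1/\theta_{k+1}\ge1/\theta_k+\frac12$. Thus $\lambda_k$ decreases from $\lambda_0=1$, and $\theta_{k-1}\le2/k$.

*Proposition 3: (Accelerated Convergence.)* For every $\mathbf u$ and $k\ge1$, Algorithm 2 satisfies

$$\mathbb EF(\mathbf x^k)-F(\mathbf u)\le\theta_{k-1}^2\Big[\tau(\tau-1)\big(F(\mathbf x^0)-F(\mathbf u)\big)+\tau Q(\mathbf x^0)\Big]. \tag{15}$$

*Proof:* By Steps 1 and 3,

$$\mathbf x^{k+1}=(1-\theta_k)\mathbf x^k+\lambda_k\mathbf z^{k+1}-(\lambda_k-\theta_k)\mathbf z^k. \tag{16}$$

This expresses $\mathbf x^k$ as an affine combination of $\mathbf z^0,\dots,\mathbf z^k$, in which $\mathbf z^k$ has coefficient at least $\lambda_k$. Its coefficient in $\mathbf x^{k+1}$ is then at least $\theta_k(1-\lambda_k)\ge0$. By induction, the combinations are convex. Let $\hat\psi_k$ be the same combination of the numbers $\psi(\mathbf z^j)$, and put

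$$E_k=f(\mathbf x^k)+\hat\psi_k-F(\mathbf u)\ge F(\mathbf x^k)-F(\mathbf u).$$

We now drop the index $k$ and condition on the past. The functional $\tilde F$ of Step 2 satisfies

$$\lambda^2\tilde F(\mathbf w)=f\big(\bar{\mathbf x}+\lambda(\mathbf w-\mathbf z)\big)+\lambda\psi(\mathbf w).$$

Apply Proposition 1 to $\tilde F$ and multiply by $\lambda^2/\tau=\tau\theta^2$:

$$\begin{aligned}\mathbb E\big[f(\mathbf x^+)+\lambda\psi(\mathbf z^+)+\tau\theta^2Q(\mathbf z^+)\big]\le{}&f(\bar{\mathbf x})+\theta\nabla f(\bar{\mathbf x})^T(\mathbf u-\mathbf z)\\&+\theta\psi(\mathbf u)+(\lambda-\theta)\psi(\mathbf z)+\tau\theta^2Q(\mathbf z).\end{aligned}$$

Since $\theta(\mathbf u-\mathbf z)=(1-\theta)\mathbf x+\theta\mathbf u-\bar{\mathbf x}$, convexity bounds the first two terms on the right by $(1-\theta)f(\mathbf x)+\theta f(\mathbf u)$. The numbers $\hat\psi_k$ obey the recursion (16), with $\psi(\mathbf z^j)$ in place of $\mathbf z^j$. Therefore

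$$\mathbb E\Big[\frac{E_{k+1}}{\theta_k^2}+\tau Q(\mathbf z^{k+1})\Big]\le\frac{1-\theta_k}{\theta_k^2}E_k+\tau Q(\mathbf z^k).$$

The coefficient of $E_k$ equals $1/\theta_{k-1}^2$ for $k\ge1$, and $\tau(\tau-1)$ for $k=0$. All the terms are bounded from below, so we may take total expectations and chain the inequalities. This gives (15). ∎

### E. Choosing the low-level variables

No single placement is good for every error. Take $m=M$ and $G=\frac12(I+\mathbf 1\mathbf 1^T)$, with $A$ square and $\mathbf y=A\mathbf 1+\mu A^{-T}\mathbf 1$, so that $\mathbf x^*=\mathbf 1$. Matrices of this type are known to be bad for fixed partitions [20]. Let $\mathbf e$ equal $1$ on one child of the root and $-1$ on the other. Then $\|A\mathbf e\|^2=m/2$ and $\|\mathbf e\|_Z^2\ge m^2/4$, so (14) gives $k_{1/2}\ge m/8$.

This error is aligned with the hierarchy. Randomness in either the hierarchy or the signal prevents such alignment. Call a random placement *pairwise uniform* if the distribution of $(\pi(i),\pi(j))$ is the same for all $i\ne j$.

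*Proposition 4: (Random Placement.)* Fix $\mathbf x^0$ and $\mathbf u$ with $\delta=F(\mathbf x^0)-F(\mathbf u)\ge0$. Let $\mathbf e=\mathbf x^0-\mathbf u$ and $\Gamma=2\delta+\|\mathbf e\|^2+\|A\mathbf e\|^2$. Draw one pairwise uniform placement and use it in all the cycles. Then $\mathbb EF(\mathbf x^k)-F(\mathbf u)$ is at most

$$\frac{\tau\Gamma}{2k}\ \text{ for plain cycles},\qquad\frac{2\tau^2\Gamma}{k^2}\ \text{ for Algorithm 2}. \tag{17}$$

*Proof:* The expectation $\zeta=\mathbb EZ_{\pi(i)\pi(j)}$ is the same for all $i\ne j$. It lies in $[0,\tau]$, because $Z$ is non-negative and positive definite. As in the analysis of random blocks [21], only pairs of indices enter (6), and so

$$\mathbb E\|\mathbf e\|_Z^2\le\tau\|\mathbf e\|^2+\zeta\big(\|A\mathbf e\|^2-\|\mathbf e\|^2\big)\le\tau\big(\|\mathbf e\|^2+\|A\mathbf e\|^2\big).$$

Now average (12) and (15) over the placement. ∎

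Only the initial error appears in (12) and (15). The dependence of later iterates on the placement is therefore harmless.

For $\mathbf u=\mathbf x^*$, optimality gives

$$\delta-\tfrac12\|A\mathbf e\|^2=\nabla f(\mathbf x^*)^T\mathbf e+\psi(\mathbf x^0)-\psi(\mathbf x^*)\ge0, \tag{18}$$

with equality when $\mathbf x^0=0$. Hence $\Gamma\le2\Gamma_0$. On the binary tree, *both bounds in (4) hold with $2(L+1)$ cycles in place of each epoch.*

*Remark 2:* Suppose that, on the initial level set, $F(\mathbf x)-F(\mathbf x^*)$ is at least $\sigma/2$ times the squared distance to the set of minimizers, with $\sigma>0$. Taking $\mathbf u$ to be the nearest minimizer gives $\Gamma\le(4+2/\sigma)\delta$. Thus $\lceil2\tau\sqrt{4+2/\sigma}\,\rceil$ accelerated cycles halve the expected gap. Restarting with a new placement, from the better of the initial and final points, yields linear convergence.

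*Proposition 5: (Random Signal.)* Let $\mathbf y=A\mathbf s+\mathbf n$, where $\mathbf s$ and $\mathbf n$ have finite second moments, $\mathbb Es_is_j=0$ for $i\ne j$, and $\mathbb E\,\mathbf n^TA\mathbf s=0$. For every fixed placement, Algorithm 2 started at zero satisfies

$$\mathbb E\big[F(\mathbf x^k)-F(\mathbf s)\big]\le\frac{4\tau^2\,\mathbb E\|\mathbf s\|^2}{k^2}. \tag{19}$$

*Proof:* We have $F(0)-F(\mathbf s)\le\frac12\|A\mathbf s\|^2+\mathbf n^TA\mathbf s$, and the right-hand side has expectation $\frac12\mathbb E\|\mathbf s\|^2$. The off-diagonal terms in (6) have mean zero, so $\mathbb E\|\mathbf s\|_Z^2\le\tau\mathbb E\|\mathbf s\|^2$. Apply (15) with $\mathbf u=\mathbf s$, conditionally on $(\mathbf s,\mathbf n)$, and average. ∎

The assumptions hold for any fixed support and magnitudes, with independent random signs and independent noise of finite variance. The target in (19) is $F(\mathbf s)$, which generally exceeds the minimum. Comparison with $F(\mathbf s)$ is nevertheless the usual starting point of statistical error bounds for (1) [22]. For example, if $\|A^T\mathbf n\|_\infty\le\mu$, then expanding $F$ gives, for every $\mathbf x$,

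$$\tfrac12\|A(\mathbf x-\mathbf s)\|^2\le2\mu\|\mathbf s\|_1+F(\mathbf x)-F(\mathbf s).$$

### F. A note on implementation

We count exact arithmetic operations, and assume that $A^T\mathbf y$ is available. A call at $\mathcal C$ holds only the entries of $\mathbf g$ in $\mathcal C$, and it passes a copy of the relevant half to the chosen child. When the child returns, one product with $G_{\mathcal C}$ brings these entries up to date. In Algorithm 2, the initial gradient is $\nabla f(\bar{\mathbf x})/\lambda_k$, so the modified signal is never formed.

*Lemma 1: (Cost.)* Suppose that a product with $G_{\mathcal C}$ costs at most $\omega|\mathcal C|$ operations at every node, where $\omega\ge1$. Then one cycle, plain or accelerated, has expected cost $O(\omega ML)$.

*Proof:* A node $v$ is visited $d_v$ times on average, and each visit is followed by a move upward with probability $1/d_v$. So each child returns to its parent once on average. An internal node therefore performs two products on average, and the sizes of the nodes on each level add up to $M$. ∎

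## IV. Application to fast dictionaries

### A. Toeplitz Gram matrices

Suppose that the atoms have distinct positions $r_i\in\{0,\dots,N-1\}$, with $N\ge2$, and that

$$G_{ij}=\sum_{\ell=1}^R b_\ell(i)\,h_\ell(r_i\pm r_j)\,b'_\ell(j), \tag{20}$$

where the arrays are given and each term has a fixed sign. This covers the following dictionaries.

1) Translates of one filter, and weighted Fourier measurements at arbitrary frequencies, have $R=1$ and $N=m$. Complex measurements count as two real rows.
2) One-dimensional cosines with equally spaced frequencies, observed at arbitrary times, have $R=2$ and $N=m$.
3) Let $A=HB$, where $H$ is a periodic blur and $B$ consists of translates of $J$ filters of period $n$, as in a periodic wavelet basis. Give translate $t$ of filter $j\in\{0,\dots,J-1\}$ the position $t+2nj$. For a known first filter, the difference of two positions determines the second filter and the relative shift. Thus $R=J$ and $N=2nJ$.

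*Corollary 2:* Under (20), for every $\mathbf y$ and all $\mu,\varepsilon>0$, a vector with $\mathbb EF(\mathbf x)-F(\mathbf x^*)\le\varepsilon$ is reached in an expected number of operations

$$O\Big(RN\log^3N\,\Big(1+\frac{\|\mathbf x^*\|+\|A\mathbf x^*\|}{\sqrt\varepsilon}\Big)\Big). \tag{21}$$

*Proof:* Choose a prime $2N<p<4N$, and let $L=\lceil\log_2p\rceil$. Use the affine hash [23]

$$\pi(i)=(\alpha r_i+\beta)\bmod p,$$

with $\alpha\ne0$ and $\beta$ independent and uniform modulo $p$. Any two atoms are mapped to a uniform pair of distinct residues, so Proposition 4 applies.

Modulo $p$, we have

$$r_i-r_j\equiv\alpha^{-1}\big(\pi(i)-\pi(j)\big),\qquad r_i+r_j\equiv\alpha^{-1}\big(\pi(i)+\pi(j)-2\beta\big).$$

Since $p>2N$, these residues determine the difference and the sum. In the order of the leaves, each term of (20) is therefore a diagonally scaled Toeplitz or Hankel matrix, with zero scaling at the empty leaves. The same is true of its restriction to any interval. The FFT gives $\omega=O(R\log N)$ in Lemma 1, so a cycle costs $O(RN\log^2N)$ on average.

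Finally, run Algorithm 2 from zero. By (18), $\Gamma=\|\mathbf x^*\|^2+2\|A\mathbf x^*\|^2$, and (17) gives (21). ∎

### B. Butterfly and Kronecker dictionaries

The next two families need not have any translation symmetry. We use their natural hierarchy, with $m=M$.

A *butterfly* of order one is a scalar. A butterfly of order $2q$ is a matrix

$$B=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},$$

where the $T_{ab}$ are arbitrary real or complex diagonal matrices, and $B_1,B_2$ are arbitrary butterflies of order $q$. The Fourier and Hadamard matrices are special cases, up to the order of their columns. A *butterfly dictionary* is obtained by weighting or deleting rows of $B$. Its Gram matrix is $\operatorname{Re}(B^*\Omega B)$, with $\Omega$ diagonal and non-negative.

A *Kronecker dictionary* is $A=A_1\otimes\dots\otimes A_d$, where the factors are arbitrary dictionaries with known Gram matrices $G_1,\dots,G_d$. We assume that their numbers of atoms, $m_1,\dots,m_d$, are powers of two. In both families, all atoms are normalized as before.

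*Corollary 3:* Under the assumptions of Proposition 5, a vector with $\mathbb E[F(\mathbf x)-F(\mathbf s)]\le\varepsilon$ is reached in an expected number of operations

$$O\Big(\omega\,m\log^2m\,\big(1+\sqrt{\mathbb E\|\mathbf s\|^2/\varepsilon}\,\big)\Big).$$

Here $\omega=\log_2 m$ for a butterfly dictionary, and $\omega=m_1+\dots+m_d$ for a Kronecker dictionary.

*Proof:* For a butterfly, we use the splitting that [11], [12] apply to Fourier and Hadamard matrices. Write $\Omega=\operatorname{diag}(\Omega',\Omega'')$. The Gram matrix of half $b\in\{1,2\}$ is $\operatorname{Re}(B_b^*\Omega_bB_b)$, where

$$\Omega_b=|T_{1b}|^2\Omega'+|T_{2b}|^2\Omega''$$

is again diagonal. By induction, every $G_{\mathcal C}$ is the Gram matrix of a butterfly dictionary of order $|\mathcal C|$, and can be applied in $O(|\mathcal C|\log m)$ operations. All the weights are precomputed in $O(m\log m)$ operations.

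For a Kronecker dictionary in lexicographic order, a dyadic interval fixes the leading indices, restricts one index $j$ to an interval, and leaves the rest free. Thus $G_{\mathcal C}$ is the Kronecker product of a principal submatrix of $G_j$ with $G_{j+1},\dots,G_d$. Applying it factor by factor costs $O(|\mathcal C|\sum_jm_j)$.

In both cases, the result follows from Lemma 1 and (19). ∎

### C. Discussion

Since the atoms are normalized,

$$\|\mathbf x^*\|^2+2\|A\mathbf x^*\|^2\le3\min\big\{\rho(G)\|\mathbf x^*\|^2,\ \|\mathbf x^*\|_1^2\big\}.$$

A cycle costs $O(\log N)$ FFT-based products with $G$. Measured in such products, (21) is therefore never worse than the two full-gradient bounds of Section II, apart from logarithmic factors. A variant of the classical chain example [24] shows that the gain can be polynomial.

Let $K\ge4$, and let $\mathbf q_1,\dots,\mathbf q_K$ be the standard basis of $\mathbb R^K$. At each position $0\le r<K^2$ whose *class* $j=r\bmod K$ is nonzero, place the atom $(\mathbf q_j-\mathbf q_{j+1})/\sqrt2$. Then $m=K(K-1)$, and (20) holds with $R=1$. Take $\mathbf y=\mathbf q_1$ and $\mu=1/(4K^2)$.

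Let $\mathbf u$ equal $\sqrt2(1-j/K)/K$ on class $j$. Then $A\mathbf u=\mathbf y-\mathbf 1/K$, so $F(\mathbf u)\le3/(4K)$. Also $\|\mathbf u\|\le1$, $\|A\mathbf u\|\le1$ and $F(0)=\frac12$, so $\Gamma\le3$. By (17), $\lceil5\tau\sqrt K\,\rceil=O(m^{1/4}\log m)$ accelerated cycles give $\mathbb EF(\mathbf x)\le1/K$.

Now consider any method that starts at zero and activates only atoms at which some previously computed gradient is nonzero. This includes (2) with momentum, line searches or subspace acceleration. By induction, after $k<K$ gradient evaluations only the classes $1,\dots,k$ can be active. The residual then has at most $k+1$ nonzero entries, and they sum to $-1$. Hence $F(\mathbf x)\ge1/(2k+2)$, and reaching $1/K$ requires at least $K/2-1=\Omega(m^{1/2})$ evaluations. The example separates these general-purpose methods. It is not intrinsically hard, since its repeated atoms could be merged.

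## V. Conclusions and future research

The cost of confining coordinate descent to nested sub-dictionaries was determined for random-walk cycles. It is bounded globally by a multilevel norm of the initial error, and this norm gives the exact total error on the support of a nondegenerate minimizer, close to it. A random placement reduces the cost to a logarithmic factor. So do zero-mean uncorrelated coefficients, when the noise is uncorrelated with them and the target is the functional at those coefficients. For the fast dictionaries of Section IV, the low-level operators are smaller fast operators of the same kind, as envisaged in [8], and zero-filling is the only prolongation needed.

The results are bounds in expectation and in exact arithmetic. No numerical experiments were performed, and the problem sizes at which the logarithmic overhead pays off remain to be measured. Two theoretical questions also remain. The first is whether a comparable theory holds when the hierarchy follows the residual, as in [8]. The second is whether the guarantee of Corollary 2, for arbitrary signals, extends to all butterfly dictionaries.
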